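\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\theoremstyle{plain}
\newtheorem{mythe}{Theorem}
\newtheorem{mycor}{Corollary}
\newtheorem{mydef}{Definition}
\theoremstyle{remark}
\newtheorem{myrem}{Remark}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\tZ}{\widetilde{\mathbf{Z}}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rmax}{\rho_{\max}(k)}
\newcommand{\rmin}{\rho_{\min}(k)}

\title{Restricted Isometry for Wireless Compressive Sensing from One Random Test Vector}
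\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the sensing matrix that arises when $n$ energy harvesting sensors, each active with probability $p$, transmit at unequal powers over Rayleigh-fading channels. Yang, Tan, Ho, Ting and Guan derived its restricted isometry property (RIP) from a chaining theorem for sub-Gaussian processes. The usual elementary alternative combines Bernstein's inequality with a covering of the sphere. We give a one-page proof that needs none of these tools. The matrix is applied to a single Gaussian test vector, and the probability that this vector is distorted is estimated twice: from above with the vector fixed, and from below with the matrix fixed. Both estimates reduce to one-dimensional integrals, and real and complex matrices are treated together. The original theorem follows in full, with explicit constants. Moreover, the number of measurements scales as $1/p$ instead of $1/p^2$, and the restricted condition number no longer appears as a factor.
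\end{abstract}

\section{Introduction}
A sensor that lives on harvested energy cannot afford to transmit in every time slot, and the power it can spend differs from that of its neighbors. When many such sensors share a fading channel, the fusion center (FC) observes random linear combinations of their data. If the data are sparse in some basis, compressive sensing (CS) recovers them from few slots, provided that the resulting matrix has the restricted isometry property (RIP) \cite{CT}. The entries of this matrix are neither Gaussian nor identically distributed.

This paper is concerned with how simply the RIP can be proved in this setting. In \cite{Yang}, Yang \emph{et al.} introduced the model and showed, as their main result (Theorem 1 there), that
\begin{equation}\label{eq:old}
O\left(\frac{k\,\rmax}{p^2\beta_k^2\,\rmin}\log\frac{n}{k}\right)
\end{equation}
measurements suffice. Here $k$ is the sparsity, $p$ is the transmit probability, $\rmax$ and $\rmin$ are restricted eigenvalues determined by the received powers, and $\beta_k$ is the distortion that remains available once these eigenvalues are accounted for. Their proof invokes a theorem of Mendelson \emph{et al.} \cite[Theorem 2.1]{MPT}, which rests on generic chaining, and a Gaussian width estimate of Zhou \cite{Zhou}. A further step passes from real to complex matrices.

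More elementary routes are known. In \cite{BDDW}, Baraniuk \emph{et al.} obtained the RIP by applying a concentration inequality at every point of a net; see also \cite[Sec.~3]{MPT}. In \cite{RSV}, Rauhut \emph{et al.} extended this to the product of a random matrix and a fixed dictionary. The streamlined version in Vershynin's survey \cite[Theorems 5.39 and 5.65]{Ver}, applied to each subspace spanned by $k$ dictionary columns, is the simplest earlier way to reach \eqref{eq:old} that we know of. Coverings are still used in recent expositions \cite[Sec.~7.5.2]{Lu}. This route requires the calculus of sub-Gaussian and sub-exponential norms, Bernstein's inequality, a net of controlled size, and a lemma that passes from the net to the sphere.

Nets have also been avoided before. In \cite[Sec.~2.1]{Zhi}, Zhivotovskiy bounded sample covariance matrices using the variational formula for relative entropy together with sub-exponential estimates. Closest to our argument is \cite[Sec.~3]{Har}, where Harrow explained that a net can be replaced by an average over a random point, because a Lipschitz function that is large somewhere is large on a whole ball. We use this averaging principle. Two other ideas are borrowed as well. Estimating an extreme eigenvalue with a random vector goes back at least to Dixon \cite{Dix}, and conditioning a sparse Gaussian matrix on its zero pattern appears in the work of Ailon and Chazelle \cite{AC}.

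Our contribution is to combine these ideas so that the auxiliary lemmas disappear.
\begin{enumerate}
\item We use a \emph{complex} Gaussian test vector, even when the matrix is real. Its squared coordinate moduli are exponential random variables. Two lines then show that it detects half the norm of any $k\times k$ Hermitian matrix with probability at least $4^{1-k}$. No Lipschitz estimate, volume formula or entropy is needed.
\item We obtain both tails for a fixed vector from one conditional Gaussian integral, without sub-Gaussian norms or Bernstein's inequality.
\item The resulting proof removes the factor $\rmax/(p\,\rmin)$ from \eqref{eq:old} and supplies numerical constants.
\end{enumerate}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} states the result, deduces the theorem of \cite{Yang} from it, and compares the proofs. Concluding comments are in Section~\ref{sec:conc}. The proof itself, which relies on none of the works cited above, is in Section~\ref{sec:proof}.

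Throughout, matrices and vectors are set in boldface, $(\cdot)^*$ is the conjugate transpose, and $\rmi=\sqrt{-1}$. We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. A vector is $k$-sparse if at most $k$ of its entries are non-zero. A standard complex Gaussian is $(G+\rmi G')/\sqrt2$, where $G,G'$ are independent standard normals. Logarithms are natural.

\section{System Model}\label{sec:model}
In the model of \cite{Yang}, the $n$ sensors hold the entries of $\mathbf{s}=\bPsi\bx$, where $\bPsi$ is unitary and $\bx\in\bbC^n$ is $k$-sparse. In slot $i\in\{1,\dots,m\}$, the FC observes
\[
y_i=\sum_{j=1}^n h_{ij}\phi_{ij}s_j+e_i ,
\]
where $e_i$ is noise. The fading coefficient $h_{ij}$ is $\nu_j>0$ times a standard complex Gaussian. The weight $\phi_{ij}$ takes each of the values $\pm\sqrt{b_j}$ with probability $p/2$ and is zero otherwise, where $b_j>0$ and $p\in(0,1]$. All fading coefficients and weights are independent.

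Let $\gamma_j=pb_j\nu_j^2$ be the power received from sensor $j$, and let $P_{\rm ave}$ be the average of the $\gamma_j$. Dividing the observations by $\sqrt{mP_{\rm ave}}$ gives $\widetilde{\mathbf y}=\bA\bx+\widetilde{\mathbf e}$, where
\begin{equation}\label{eq:model}
\bA=\tZ\bSigma,\qquad
\bSigma=\frac{\operatorname{diag}\{\sqrt{\gamma_1},\dots,\sqrt{\gamma_n}\}\,\bPsi}{\sqrt{P_{\rm ave}}},\qquad
\widetilde Z_{ij}=\frac{h_{ij}\phi_{ij}}{\sqrt{m\gamma_j}} .
\end{equation}
Only the following property of $\tZ$ will matter.

\begin{mydef}\label{def:mixed}
An $m\times n$ matrix $\tZ$ is \emph{mixed Gaussian with parameter $p$} if its entries are independent copies of
\[
\frac{BG+\rmi B'G'}{\sqrt{pm}},
\]
where $G,G'$ are independent standard normals, and the real \emph{amplitudes} $(B,B')$ are independent of $(G,G')$ and satisfy
\[
B^2+B'^2\le1,\qquad \bbE[B^2+B'^2]=p .
\]
\end{mydef}

Let $\chi,\chi'$ be independent Bernoulli variables with mean $p$. The matrix in \eqref{eq:model} corresponds to $B=B'=\chi/\sqrt2$, since the sign of $\phi_{ij}$ can be absorbed into $h_{ij}$. Definition 1 of \cite{Yang} instead takes the real and imaginary parts to be independent, which is the case $(B,B')=(\chi,\chi')/\sqrt2$. The real ensemble used in the proof there is $(B,B')=(\chi,0)$. All three are therefore covered.

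\section{Main Results}\label{sec:main}
Section~\ref{sec:rip} states the RIP guarantee and checks that it contains \cite[Theorem 1]{Yang}. Section~\ref{sec:effect} explains how the received powers and the transmit probability enter.

\subsection{Restricted Isometry Property}\label{sec:rip}
The matrix $\bA$ has the RIP of order $k$ with constant $\delta_k$ if
\begin{equation}\label{eq:rip}
(1-\delta_k)\|\bx\|_2^2\le\|\bA\bx\|_2^2\le(1+\delta_k)\|\bx\|_2^2
\quad\text{for all $k$-sparse }\bx\in\bbC^n .
\end{equation}
Let $\rmax$ and $\rmin$ be the maximum and the minimum of $\|\bSigma\bv\|_2^2$ over $k$-sparse unit vectors $\bv\in\bbC^n$, and put $\xi_k\triangleq\max\{1-\rmin,\ \rmax-1\}$. For $\delta_k\in(\xi_k,1)$, define
\begin{equation}\label{eq:beta}
\beta_k^-\triangleq1-\frac{1-\delta_k}{\rmin},\qquad
\beta_k^+\triangleq\frac{1+\delta_k}{\rmax}-1,\qquad
\beta_k\triangleq\min\{\beta_k^-,\beta_k^+\}.
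\end{equation}
Since $0<1-\delta_k<\rmin\le\rmax<1+\delta_k$, we have $\beta_k\in(0,1)$.

\begin{mythe}\label{thm:main}
Let $\tZ$ be mixed Gaussian with parameter $p\in(0,1]$, let $\bSigma\in\bbC^{n\times n}$ be any fixed matrix, and let $1\le k\le n$ and $\delta_k\in(\xi_k,1)$. If
\begin{equation}\label{eq:m}
m\ge\frac{64\,k}{p\,\beta_k^2}\log\frac{4en}{k},
\end{equation}
then $\bA=\tZ\bSigma$ satisfies \eqref{eq:rip} with probability at least $1-\exp(-mp\beta_k^2/64)$.
\end{mythe}

\begin{IEEEproof}
The proof is given in Section~\ref{sec:proof}.
\end{IEEEproof}

\begin{mycor}[Theorem 1 of \cite{Yang}]\label{cor:yang}
Put $c_1=64$ and $c_2=1/16$. In the model of Section~\ref{sec:model}, let $1\le k<\lfloor n/2\rfloor$, $p\in(0,1]$ and $\delta_k\in(\xi_k,1)$. If
\[
m>\frac{c_1k\,\rmax}{p^2\beta_k^2\,\rmin}\log\frac{5en}{k},
\]
then \eqref{eq:rip} holds with probability at least $1-\exp(-c_2mp^2\beta_k^2/4)$.
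\end{mycor}

\begin{IEEEproof}
Apply Theorem~\ref{thm:main}, using $p^2\le p$ and $\rmin\le\rmax$.
\end{IEEEproof}

\begin{myrem}[Agreement of the two definitions of $\beta_k$]
In \cite{Yang}, $\beta_k$ is defined as $\beta_k^-$ for $\delta_k<\vartheta_k$ and as $\beta_k^+$ for $\delta_k>\vartheta_k$, where
\[
\vartheta_k=(1+\max\{0,\zeta\})\rmax-1,\qquad \zeta=\frac{2-\rmax-\rmin}{\rmax-\rmin}.
\]
This is the minimum in \eqref{eq:beta}. Indeed, $\beta_k^--\beta_k^+$ is an increasing affine function of $\delta_k$ whose zero is $(1+\zeta)\rmax-1$. If $\zeta\ge0$, this zero is $\vartheta_k$. If $\zeta<0$, the zero and $\vartheta_k$ are both at most $\xi_k$, so both definitions give $\beta_k^+$. In the remaining case $\rmax=\rmin$, both eigenvalues equal one, because the squared column norms of $\bSigma$ in \eqref{eq:model} average to one. Then $\beta_k=\delta_k$, as in \cite[Remark 1]{Yang}.
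\end{myrem}

\begin{myrem}[Comparison with the covering proof]
Our proof shares the Chernoff method and the union bound over supports with the covering proof in \cite{Ver}. Step 1 in Section~\ref{sec:proof} replaces the results on sums of sub-Gaussians, on their squares, and on Bernstein's inequality \cite[Lemmas 5.9 and 5.14, Proposition 5.16]{Ver}. Step 2 replaces the construction and counting of a net and the approximation lemma \cite[Lemmas 5.2 and 5.4]{Ver}. In fact, Step 2 shows that every random $k\times k$ Hermitian matrix $\bM$ obeys
\[
\bbP(\|\bM\|>\beta)\le4^{k-1}\sup_{\bv\in\bbC^k,\ \|\bv\|_2=1}\bbP(|\bv^*\bM\bv|>\beta/2)
\]
for all $\beta>0$. At the same threshold $\beta/2$, the standard $1/4$-net gives the larger factor $9^k$ over $\bbR$ and $81^k$ over $\bbC$.
\end{myrem}

\begin{myrem}[The complex case]
Working over $\bbC$ from the start also avoids a difficulty. The last step in \cite{Yang} combines separate estimates for the real and imaginary parts $\bA^{\rm R}$ and $\bA^{\rm I}$. For complex $\bx$, however, $\|\bA\bx\|_2^2$ differs from $\|\bA^{\rm R}\bx\|_2^2+\|\bA^{\rm I}\bx\|_2^2$ by a cross term, which needs its own bound. For example, $\bA=(1,\rmi)$ and $\bx=(1,\rmi)^T$ give the values $0$ and $2$. No such splitting occurs in our proof.
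\end{myrem}

\subsection{Effect of Inhomogeneity and Transmit Probability}\label{sec:effect}
The probabilistic part of the proof sees only the subspaces spanned by $k$ columns of $\bSigma$, and its estimates are the same for every subspace. Unequal received powers therefore affect \eqref{eq:m} only through $\beta_k$. This agrees with the dictionary bound in \cite[Theorem 2.2]{RSV}, whose number of measurements contains no condition number either.

A loss in the dependence on $p$ was noted in \cite[Remark 3]{Yang}. It comes from the fourth power of a sub-Gaussian norm of order $p^{-1/2}$. For real matrices, the general theorem of Jeong \emph{et al.} \cite[Corollary 1.2]{JLPY} already reduces $p^{-2}$ to order $p^{-1}\log(2/p)$. As in their work, our gain comes from using the mean of a variable together with its size. Here this takes the simple form $V^2\le V$ for a variance $V\in[0,1]$ with mean $p$.

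\begin{myrem}[The power of $p$ is optimal]
A standard zero-column argument applies (compare \cite[Sec.~3.3]{GP}). Take $\bSigma=\bI_n$ and $p\le1/2$. In each of the three ensembles of Section~\ref{sec:model}, the first column of $\bA$ vanishes with probability at least $(1-p)^{2m}\ge e^{-4mp}$, and then \eqref{eq:rip} fails. Hence, for fixed $n$, $k$ and $\delta_k$, neither the factor $1/p$ in \eqref{eq:m} nor the factor $p$ in the exponent can be improved in order. We do not claim that \eqref{eq:m} is jointly optimal in $k$ and $p$.
\end{myrem}

\section{Conclusion}\label{sec:conc}
We derived the RIP of the wireless sensing matrix of \cite{Yang} by conditioning one event in two ways. A fixed vector is rarely distorted by the random matrix. On the other hand, a fixed matrix that distorts some vector of a $k$-dimensional subspace distorts a random vector of that subspace at least half as much with probability at least $4^{1-k}$. Comparing the two statements proves the original theorem, with explicit constants and the optimal power of the transmit probability.

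\section{Proof of the Main Result}\label{sec:proof}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Write $\beta=\beta_k\in(0,1)$, and let $D(\bw)\triangleq\|\tZ\bw\|_2^2-1$ be the distortion of a unit vector $\bw\in\bbC^n$. Step 1 controls one vector, Step 2 one support, and Step 3 all supports. We use two facts from calculus. First, $\bbE e^{sG^2}=(1-2s)^{-1/2}$ for a standard normal $G$ and $s<1/2$. Second,
\begin{equation}\label{eq:series}
(1-z)^{-1/2}\le1+\frac z2+\frac{z^2}{2}\qquad\text{for }|z|\le\frac14,
\end{equation}
because the terms of degree two and higher in the binomial series sum to at most $\frac38z^2/(1-|z|)$.

\textbf{Step 1: A fixed vector.}
Fix a unit vector $\bw\in\bbC^n$. The entries $Y_1,\dots,Y_m$ of $\sqrt{pm}\,\tZ\bw$ are independent. Given the amplitudes, $Y_i$ is a centered Gaussian vector in $\bbC=\bbR^2$ with total variance
\[
V=\sum_{j=1}^n\big(B_{ij}^2+B_{ij}'^2\big)|w_j|^2,\qquad\text{where } 0\le V\le1\ \text{ and }\ \bbE V=p .
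\]
Let $V_1,V_2\ge0$ be the eigenvalues of its covariance matrix, so that $V_1+V_2=V$ and $|Y_i|^2$ is conditionally distributed as $V_1G^2+V_2G'^2$. For $|t|\le1/8$,
\[
\bbE\big[e^{t|Y_i|^2}\,\big|\,\text{amplitudes}\big]
=\frac{1}{\sqrt{(1-2tV_1)(1-2tV_2)}}
\stackrel{(a)}{\le}\frac1{\sqrt{1-2tV}}
\stackrel{(b)}{\le}1+(t+2t^2)V,
\]
where $(a)$ drops the term $4t^2V_1V_2\ge0$, and $(b)$ uses \eqref{eq:series} and $V^2\le V$. Taking expectations and using $1+u\le e^u$ gives $\bbE e^{t(|Y_i|^2-p)}\le e^{2pt^2}$. Since $mp\,D(\bw)=\sum_i(|Y_i|^2-p)$, Markov's inequality with $t=\pm\beta/8$ yields
\begin{equation}\label{eq:fixed}
\bbP\big(|D(\bw)|>\beta/2\big)\le2e^{-mp\beta^2/16}\,e^{mp\beta^2/32}=2e^{-mp\beta^2/32}.
\end{equation}

\textbf{Step 2: A random test vector.}
Fix $\calT\subset\{1,\dots,n\}$ with $|\calT|=k$. Choose $\bU_\calT\in\bbC^{n\times k}$ with orthonormal columns whose span contains the columns of $\bSigma$ indexed by $\calT$. Let $\bg\in\bbC^k$ have independent standard complex Gaussian entries, independent of $\tZ$, and set
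\[
\bM_\calT\triangleq(\tZ\bU_\calT)^*(\tZ\bU_\calT)-\bI_k,\qquad
\bw\triangleq\frac{\bU_\calT\bg}{\|\bg\|_2},\qquad\text{so that}\quad
D(\bw)=\frac{\bg^*\bM_\calT\bg}{\|\bg\|_2^2}.
\]
Condition on $\tZ$, and order the eigenvalues $\lambda_1,\dots,\lambda_k$ of the Hermitian matrix $\bM_\calT$ so that $|\lambda_1|=\|\bM_\calT\|$. Let $E_1,\dots,E_k$ be the squared moduli of the coordinates of $\bg$ in a corresponding orthonormal eigenbasis. By unitary invariance of $\bg$, they are independent exponential variables with mean one. Put $R=E_2+\dots+E_k$, with $R=0$ if $k=1$. Whenever $E_1\ge3R$,
\begin{equation}\label{eq:detect}
|D(\bw)|=\frac{|\lambda_1E_1+\dots+\lambda_kE_k|}{E_1+R}\ge\|\bM_\calT\|\,\frac{E_1-R}{E_1+R}\ge\frac{\|\bM_\calT\|}{2},
\end{equation}
and this event has conditional probability
\begin{equation}\label{eq:chance}
\bbP(E_1\ge3R)=\bbE e^{-3R}=4^{1-k}.
\end{equation}
With both $\tZ$ and $\bg$ random, we therefore have
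\begin{equation}\label{eq:twoways}
4^{1-k}\,\bbP\big(\|\bM_\calT\|>\beta\big)
\stackrel{(a)}{\le}\bbP\big(|D(\bw)|>\beta/2\big)
\stackrel{(b)}{\le}2e^{-mp\beta^2/32},
\end{equation}
where $(a)$ conditions on $\tZ$ and applies \eqref{eq:detect}--\eqref{eq:chance}, while $(b)$ conditions on $\bg$ and applies \eqref{eq:fixed}.

\textbf{Step 3: All supports.}
There are $\binom nk\le(en/k)^k$ sets $\calT$. By \eqref{eq:twoways} and \eqref{eq:m}, the probability that $\|\bM_\calT\|>\beta$ for at least one of them is at most
\[
\Big(\frac{4en}{k}\Big)^ke^{-mp\beta^2/32}\le e^{-mp\beta^2/64}.
\]
Suppose that this does not happen, and let $\bx$ be $k$-sparse. Then $\bSigma\bx=\bU_\calT\bv$ for some $\calT$ and some $\bv\in\bbC^k$, so
\[
\big|\,\|\bA\bx\|_2^2-\|\bSigma\bx\|_2^2\,\big|=|\bv^*\bM_\calT\bv|\le\beta\|\bv\|_2^2=\beta\|\bSigma\bx\|_2^2 .
\]
It follows that
\[
(1-\beta)\rmin\|\bx\|_2^2\le\|\bA\bx\|_2^2\le(1+\beta)\rmax\|\bx\|_2^2 .
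\]
By \eqref{eq:beta}, $(1-\beta)\rmin\ge1-\delta_k$ and $(1+\beta)\rmax\le1+\delta_k$, which proves \eqref{eq:rip}.
\end{IEEEproof}

\end{document}
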